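\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\var}{\operatorname{var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toP}{\xrightarrow{P}}

\title{\bf Counting Pairs Instead of Quadruples: Short Proofs for
Multiplier Bootstraps of Subgraph Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Lunde and Sarkar showed that subgraph counts approximated from random
permutations are asymptotically Normal under a sparse graphon model, and that
a linear multiplier bootstrap is consistent on both sides of a phase transition
in the computational budget. We give a short, self-contained proof. The
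original argument classifies the intersections of four copies of the subgraph;
ours uses an exact variance identity and needs only two. It also yields a
data-driven scaling that is valid at the transition itself. In addition, we
give a short proof of their Edgeworth expansion for the quadratic bootstrap,
improving the error term $\log n/(n^{2/3}\rho_n)$ to $\log^3 n/(n\rho_n)$,
where $\rho_n$ is the edge density.
\end{abstract}

\section{Introduction}

Frequencies of small subgraphs are among the most widely used summaries of a
network. In a large graph they are expensive to compute, so one often replaces
them by randomized approximations. A confidence interval must then account for
the randomness of both the graph and the algorithm.

\citet{LLS}, henceforth LLS, address this problem with an approximate linear
bootstrap. They estimate the count at each node from $N$ random permutations,
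and perturb these estimates by independent multipliers. Their main result
(Theorems 2 and 3 of their paper) is a central limit theorem for the
approximate count, together with consistency of the bootstrap when either
source of randomness dominates.

Our first contribution is a simpler proof of this result. The obstacle is to
control the conditional variance of the algorithm given the graph. LLS bound
the variance of this conditional variance, which requires a case analysis of
the intersections of four vertex sets. Their analysis of the bootstrap variance
requires further enumerations of this kind. We avoid all of them by showing
that \emph{the conditional variance at a node is its local count, rescaled, up
to an error that is small in $L^1$}. This follows from the identity in
Eq~\ref{eq:key}, and the error is controlled by the same sum over overlapping
pairs that controls the variance of the exact count. The fourth moment of a
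Binomial variable then gives a single Lyapunov bound. That bound delivers the
central limit theorem, the bootstrap variance and the bootstrap distribution,
in all regimes at once.

Our second contribution is a short proof, with a better rate, of the other
principal result of LLS: the Edgeworth expansion for the quadratic bootstrap
(their Theorem 5). We use no lemma from LLS or from the literature on networks
or U-statistics. Apart from elementary inequalities, we need only Lindeberg's
theorem, standard facts about weak convergence and, for the Edgeworth
expansion, Esseen's smoothing inequality.

The paper proceeds as follows. Section~\ref{sec:related} describes earlier work
and the ideas we borrow. Section~\ref{sec:setup} defines the model and the
procedures, and Section~\ref{sec:main} states the results. Complete proofs are
in the Supplement that follows the conclusion.

\section{Related work}\label{sec:related}

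\citet{BCL} proved asymptotic normality of exact counts in sparse graphons by
counting overlapping pairs of subgraphs and applying the projection method of
\citet{Hoeffding}. Parts (a) and (b) of our Lemma~\ref{lem:pairs} repeat this
standard calculation. \citet{BB} introduced subsampling schemes for counts, and
\citet{ZX} established Edgeworth expansions for their sampling distribution.

To analyze a randomized U-statistic, it is classical to condition on the data
and prove a separate limit theorem for the randomization; see \citet{Janson}
and \citet{CK}. LLS take this route, and so do we. We also keep their
observation that the blocks of a permutation are independent given the latent
position of the root. More recently, \citet{SXZ} studied studentized incomplete
U-statistics, including network moments, and \citet{BJ} developed bootstraps
for generalized U-statistics with varying kernels. For the bootstrap considered
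here, the proof in LLS is the only earlier one we know.

For the quadratic bootstrap, LLS adapt the argument of \citet{WJ}. We retain
its two classical devices: Fourier smoothing, and deleting the quadratic terms
that involve a small set of variables \citep{CJ,BGZ}. We choose that set by the
pigeonhole principle, which removes a fourth-moment calculation on the graph.
We also stop the Fourier integral at a large multiple of $\sqrt n$, as in
Esseen's treatment of non-lattice sums \citep[Section XVI.4]{Feller}.

\section{Problem setup and notation}\label{sec:setup}

\subsection{The sparse graphon model}

Let $w:[0,1]^2\to[0,\infty)$ be bounded, symmetric and measurable, with
integral one. Let $X_1,\dots,X_n$ be independent $\mathrm{Unif}[0,1]$
variables. Given $X$, the edge indicators $A_{ij}$, $i<j$, are independent
$\mathrm{Bernoulli}(\rho_nw(X_i,X_j))$ variables, where $\rho_n\to0$. We write
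$A_V$ for the graph induced on a vertex set $V$. The relations $a_n\sim b_n$
and $a_n\ll b_n$ mean that $a_n/b_n$ tends to $1$ and to $0$, respectively.

\subsection{Count functionals}

Fix a graph $R$ with $r\ge2$ vertices and $s\ge1$ edges. For an $r$-set $S$ of
nodes, put $H(S)=\mathbf 1\{A_S\cong R\}$. Let $\hat T_n$, $H_1(i)$ and
$H_2(i,j)$ be the averages of $H(S)$ over all $r$-sets, over those containing
$i$, and over those containing $i$ and $j$. For $i\in S$, define
\begin{gather*}
\theta_n=EH(S),\qquad h(X_i)=E\{H(S)\mid X_i\},\qquad g=h-\theta_n,\\
\tau_n^2=Eg(X_1)^2,\qquad \sigma_n^2=r^2\tau_n^2/n.
\end{gather*}

\subsection{The bootstrap procedures}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ multipliers with mean one and variance one,
independent of everything else. We use $P^*$ and $\var^*$ when only the
multipliers are random.

\paragraph{Approximate linear bootstrap.}
Let $m=\lfloor(n-1)/(r-1)\rfloor$ and let $N=N_n$ be a positive integer.
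Independently for each $i\le n$ and $j\le N$, permute the nodes other than $i$
uniformly at random and take the first $m$ consecutive disjoint blocks of size
$r-1$. Let $K_{ij}$ count the blocks $B$ with $H(B\cup\{i\})=1$. Set
\[
\tilde H_1(i)=\frac1{Nm}\sum_{j=1}^NK_{ij},\qquad
\tilde T_n=\frac1n\sum_{i=1}^n\tilde H_1(i),\qquad
\tilde\sigma_n^2=E\var(\tilde T_n\mid A,X).
\]
The bootstrap statistic is
\[
\tilde T_{n,L}^*=\tilde T_n+\frac{c_n}{n}\sum_{i=1}^n
(\xi_i-1)\{\tilde H_1(i)-\tilde T_n\},
\]
with $c_n=r$ if $Nn\rho_n^s\to\infty$ and $c_n=1$ otherwise. Its bootstrap
variance is $c_n^2\kappa_n^2$, where
$\kappa_n^2=n^{-2}\sum_i\{\tilde H_1(i)-\tilde T_n\}^2$.

\paragraph{Quadratic bootstrap.}
Put $\hat g_1(i)=H_1(i)-\hat T_n$, $\tilde g_2(i,j)=H_2(i,j)-\hat T_n$,
$\hat\tau_n^2=n^{-1}\sum_i\hat g_1(i)^2$ and
$\hat\sigma_n=r\hat\tau_n/\sqrt n$. The bootstrap statistic is
\[
\hat T_{n,Q}^*=\hat T_n+\frac rn\sum_i(\xi_i-1)\hat g_1(i)
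+\frac{r(r-1)}{n(n-1)}\sum_{i<j}(\xi_i-1)(\xi_j-1)\tilde g_2(i,j).
\]

\section{Main results}\label{sec:main}

Let $e_k$ be the largest number of edges spanned by $k$ vertices of $R$, and
define
\[
\eps_n=\sum_{k=2}^r n^{1-k}\rho_n^{-e_k}.
\]
Since $e_2=1$, we have $\eps_n\ge1/(n\rho_n)\ge1/n$. All of our results use the
following conditions.

\begin{assumption}\label{ass}
{\rm(a)} $\tau_n\ge c\rho_n^s$ for a constant $c>0$.\quad
{\rm(b)} $\eps_n\to0$.
\end{assumption}

Part (a) is the non-degeneracy condition of LLS. It cannot hold for an edgeless
$R$, so nothing is lost by taking $s\ge1$. Part (b) follows from each of their
sparsity conditions, as we now check.

\begin{remark}[Sparsity]\label{rem:sparse}
For the linear bootstrap, LLS assume that $R$ is acyclic and
$n\rho_n\to\infty$, or that $R$ is a simple cycle and
$n^{r-1}\rho_n^r\to\infty$, which also forces $n\rho_n\to\infty$. In the first
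case $e_k\le k-1$, so $\eps_n=O(1/(n\rho_n))$. In the second, only the last term
changes, and it equals $1/(n^{r-1}\rho_n^r)$.

For the quadratic bootstrap, they assume $\rho_n\gg n^{-1/2}$ for acyclic $R$
and $\rho_n\gg n^{-1/r}$ otherwise. In both cases $\eps_n=O(1/(n\rho_n))$. For
the latter, note that $e_k\le\binom k2$ bounds the $k$th term by
$(n\rho_n)^{-1}(n\rho_n^{(k+1)/2})^{2-k}$.
\end{remark}

\subsection{Guarantees for the approximate linear bootstrap}

The algorithm averages $nNm$ indicators, each with small mean $\theta_n$. Our
first result shows that, to first order, this adds
\[
\eta_n^2=\frac{\theta_n}{nNm}
\qquad\text{to the variance, for a total of}\qquad
\nu_n^2=\sigma_n^2+\eta_n^2.
\]

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{ass} hold and let $Nn^2\rho_n^s\to\infty$.
\begin{enumerate}[\rm(a)]
\item (Variance) We have $\sigma_n^2=\Theta(\rho_n^{2s}/n)$,
$\eta_n^2=\Theta(\rho_n^s/(Nn^2))$ and
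\[
\var(\tilde T_n)\sim\sigma_n^2+\tilde\sigma_n^2\sim\nu_n^2.
\]
Hence $\var(\tilde T_n)\sim\sigma_n^2$ if $Nn\rho_n^s\to\infty$, and
$\var(\tilde T_n)\sim\tilde\sigma_n^2$ if $Nn\rho_n^s\to0$. Moreover,
$\tilde\sigma_n^2/\eta_n^2$ tends to $1$ if $s\ge2$ and to $1-2/r$ if $s=1$.
\item (Central limit theorem)
\[
\sup_u\left|P\left(\frac{\tilde T_n-\theta_n}
{\sqrt{\sigma_n^2+\tilde\sigma_n^2}}\le u\right)-\Phi(u)\right|\to0.
\]
\end{enumerate}
\end{theorem}

The next result establishes the validity of the bootstrap.

\begin{theorem}\label{thm:boot}
Under the conditions of Theorem~\ref{thm:clt}, the following hold.
\begin{enumerate}[\rm(a)]
\item We have $\kappa_n^2/(\sigma_n^2/r^2+\eta_n^2)\toP1$. Hence
$\var^*(\tilde T_{n,L}^*)/\sigma_n^2\toP1$ if $Nn\rho_n^s\to\infty$, and
$\var^*(\tilde T_{n,L}^*)/\tilde\sigma_n^2\toP1$ if $Nn\rho_n^s\to0$.
\item In both of these regimes,
\begin{equation}\label{eq:consistent}
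\sup_u\left|P^*(\tilde T_{n,L}^*-\tilde T_n\le u)
-P(\tilde T_n-\theta_n\le u)\right|\toP0.
\end{equation}
\item Eq~\ref{eq:consistent} holds with no condition on $Nn\rho_n^s$ if $c_n$
is replaced by
\[
\hat c_n=\left[\max\left\{1,\;
r^2-\frac{(r^2-1)\tilde T_n}{nNm\,\kappa_n^2}\right\}\right]^{1/2}
\qquad(\hat c_n=1\text{ if }\kappa_n=0).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statements]
Theorem~\ref{thm:clt} and Theorem~\ref{thm:boot}(a,b) are Theorems 2 and 3 of
LLS, extended to general $R$ and to multipliers with two moments. We have made
two small corrections to their Theorem 2(a). The formula for
$\var(\tilde T_n)$ is written there as an equality, but holds asymptotically.
The order $\tilde\sigma_n^2=\Theta(\rho_n^s/(Nn^2))$ holds for every $r\ge3$,
but for $r=2$ the algorithm is exact and $\tilde\sigma_n=0$.
\end{remark}

\begin{remark}[The phase transition]
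Part (c) covers the regime $N=\Theta(1/(n\rho_n^s))$, which is excluded from
the bootstrap theorem of LLS. It subtracts the noise that the factor $r^2$
overcounts. Corrections in this spirit are known for dyadic data; see, for
example, \citet{HLS}.
\end{remark}

\subsection{An Edgeworth expansion for the quadratic bootstrap}

The empirical Edgeworth expansion is
$\hat G_n(u)=\Phi(u)-\hat\gamma_n(u^2-1)\phi(u)/6$, where
\[
\hat\gamma_n=\frac1{\sqrt n\,\hat\tau_n^3}\left\{\frac1n\sum_i\hat g_1(i)^3
+\frac{3(r-1)}{\binom n2}\sum_{i<j}\hat g_1(i)\hat g_1(j)\tilde g_2(i,j)\right\}.
\]

\begin{theorem}\label{thm:edge}
Let Assumption~\ref{ass} hold, and let $\xi_1$ be non-lattice with
$E(\xi_1-1)^3=1$. Then
\[
\sup_u\left|P^*\left(\frac{\hat T_{n,Q}^*-\hat T_n}{\hat\sigma_n}\le u\right)
-\hat G_n(u)\right|=o_P(n^{-1/2})+O_P(\eps_n\log^3n).
\]
\end{theorem}

\begin{remark}[Rate]
Under the hypotheses of Theorem 5 of LLS, the last term is
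$O_P(\log^3n/(n\rho_n))$ by Remark~\ref{rem:sparse}. This implies their bound,
in which the last term is $O_P(\log n/(n^{2/3}\rho_n))$. Under those hypotheses
the error is now $o_P(n^{-1/2})$ once $\rho_n\gg n^{-1/2}\log^3n$, whereas the
earlier bound requires $\rho_n\gg n^{-1/6}\log n$.
\end{remark}

\section{Conclusion}

Given a sparse network, the number of copies found by a random permutation has
variance close to its mean, up to an error that is negligible for inference.
Using this fact directly reduces the theory of the approximate linear bootstrap
to a count of overlapping pairs. It also makes the randomization variance easy
to estimate, so the user need not know which side of the phase transition the
budget lies on. The same overlap sum $\eps_n$ controls the error of the
Edgeworth expansion for the quadratic bootstrap.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
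\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{sec:linear} treats the approximate linear bootstrap and
Section~\ref{sec:quad} treats the quadratic bootstrap. We drop the subscript
$n$ from statistics and parameters, take $n$ large, and impose
Assumption~\ref{ass}. Constants $C$ do not depend on $n$ or $N$.

\section{Proof of Theorems~\ref{thm:clt} and~\ref{thm:boot}}\label{sec:linear}

\subsection{Overlapping pairs}

Suppose that an $r$-set $S$ meets a vertex set $V$ in $k$ nodes. Each of the at
most $r!$ placements of $R$ on $S$ needs at least $s-e_k$ edges that do not lie
inside $V$. Since $w$ is bounded,
\begin{equation}\label{eq:extend}
E\{H(S)\mid X,A_V\}\le C\rho^{s-e_k}.
\end{equation}
Taking $V=\emptyset$ gives $0\le h\le C\rho^s$, so
$c^2\rho^{2s}\le\tau^2\le Eh(X_1)^2\le C\rho^s\theta$. Thus $\theta$ and $\tau$
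are both $\Theta(\rho^s)$. This gives the stated orders of $\sigma^2$ and
$\eta^2$, and also
\begin{equation}\label{eq:scale}
|g|\le C\theta,\qquad \theta^2\le Cn\sigma^2\le Cn\nu^2.
\end{equation}
Let $\mu_k=E\{H(S)H(S')\}$ for $|S\cap S'|=k$. By independence, conditional
independence given the shared latent position, and Eq~\ref{eq:extend},
respectively,
\[
\mu_0=\theta^2,\qquad \mu_1=Eh(X_1)^2=\theta^2+\tau^2,\qquad
\mu_k\le C\theta^2\rho^{-e_k}.
\]
Finally, if $U\subset V$ are fixed, $|V|\le2r$, and $S$ is uniform among the
$r$-sets containing $U$, then
\begin{equation}\label{eq:meet}
P(|S\cap V|=k)\le Cn^{|U|-k}.
\end{equation}

The following lemma contains all the counting that is needed for the limit
theorems.

\begin{lemma}\label{lem:pairs}
\leavevmode
\begin{enumerate}[\rm(a)]
\item $E\{H_1(i)-h(X_i)\}^2\le C\eps\theta^2$.
\item $\var(\hat T)\sim\sigma^2$ and $(\hat T-\theta)/\sigma\Rightarrow N(0,1)$.
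\item $E\left|\var\{\tilde H_1(i)\mid A,X\}-H_1(i)/(Nm)\right|
\le C\eps\theta^2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw two $r$-sets $S,S'$ containing $i$, uniformly and independently. Let $D$
be the event that $S\cap S'=\{i\}$, and put
\[
q=P(D^c),\qquad \alpha_i=E\{H(S)H(S')\mid A,D\},\qquad
\beta_i=E\{H(S)H(S')\mathbf 1_{D^c}\mid A\}.
\]
Then $\alpha_i,\beta_i\ge0$, $E\alpha_i=\mu_1$ and $q\le C/n$. Moreover, using
Eq~\ref{eq:meet} for the inequality,
\begin{equation}\label{eq:square}
H_1(i)^2=(1-q)\alpha_i+\beta_i,\qquad
E\beta_i\le C\sum_{k=2}^rn^{1-k}\mu_k\le C\eps\theta^2.
\end{equation}

(a) Since $E\{H_1(i)\mid X_i\}=h(X_i)$, the left side equals
$EH_1(i)^2-\mu_1\le E\beta_i$.

(b) Let $L=(r/n)\sum_ig(X_i)$. Since $E(\hat T-\theta\mid X_i)=rg(X_i)/n$, we
have $E\{(\hat T-\theta)L\}=EL^2=\sigma^2$. Two independent uniform $r$-sets
intersect with probability at most $r^2/n$. Therefore
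\[
E(\hat T-\theta-L)^2=\var(\hat T)-\sigma^2
\le\frac{r^2\tau^2}n+C\sum_{k=2}^rn^{-k}\mu_k-\sigma^2\le C\eps\sigma^2.
\]
As $g/\tau$ is uniformly bounded, Lindeberg's theorem gives
$L/\sigma\Rightarrow N(0,1)$.

(c) Adjoin $i$ to each block of a random permutation. One block is then
distributed as $S$, and two different blocks are distributed as $(S,S')$ given
$D$. Hence $E(K_{ij}\mid A,X)=mH_1(i)$ and
\[
\var(K_{ij}\mid A,X)=mH_1(i)+m(m-1)\alpha_i-m^2H_1(i)^2.
\]
Substitute Eq~\ref{eq:square} and divide by $Nm^2$. The terms $m^2\alpha_i$
cancel, leaving
\begin{equation}\label{eq:key}
\var\{\tilde H_1(i)\mid A,X\}
=\frac{H_1(i)}{Nm}+\frac{(q-1/m)\alpha_i-\beta_i}{N}.
\end{equation}
The last numerator has $L^1$ norm at most
$C\mu_1/n+E\beta_i\le C\eps\theta^2$.
\end{proof}

\subsection{A Lyapunov bound}

Let $Z_i=\{\tilde H_1(i)-H_1(i)\}/(n\nu)$, so that
$(\tilde T-\hat T)/\nu=\sum_iZ_i$. Given $(A,X)$, the $Z_i$ are independent and
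centered. Write $V_i=E(Z_i^2\mid A,X)$.

\begin{lemma}\label{lem:lyap}
If $Nn^2\rho^s\to\infty$, then
\[
\sum_iV_i=\frac{\eta^2}{\nu^2}+o_P(1),\qquad
\sum_iE(Z_i^4\mid A,X)=o_P(1).
\]
\end{lemma}

\begin{proof}
Put $p_i=H_1(i)/(n\theta)$. Lemma~\ref{lem:pairs}(c) and Eq~\ref{eq:scale} give
\[
V_i=(\eta^2/\nu^2)\,p_i+d_i,\qquad E\sum_i|d_i|\le C\eps.
\]
By Lemma~\ref{lem:pairs}(a,b), $E\sum_ip_i^2\le C/n$ and
$\sum_ip_i=\hat T/\theta\toP1$. This proves the first claim, and shows that
$\sum_iV_i^2\le2\sum_ip_i^2+2(\sum_i|d_i|)^2=o_P(1)$.

For the second claim we use twice the fact that independent centered variables
satisfy
\begin{equation}\label{eq:four}
E\Big(\sum_jW_j\Big)^4\le\sum_jEW_j^4+3\Big(\sum_jEW_j^2\Big)^2.
\end{equation}
First, $Z_i=\sum_jZ_{ij}$ with $Z_{ij}=\{K_{ij}-mH_1(i)\}/(nNm\nu)$, so
\[
\sum_iE(Z_i^4\mid A,X)\le\sum_{i,j}E(Z_{ij}^4\mid A,X)+3\sum_iV_i^2.
\]
Second, given $X_i$ and the permutation, different blocks involve disjoint
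latent positions and disjoint pairs of nodes. Thus $K_{ij}$ is
$\mathrm{Binomial}(m,h(X_i))$ given $X_i$. Now $K_{ij}-mH_1(i)$ is obtained
from $K_{ij}-mh(X_i)$ by centering given $(A,X)$, which at most doubles the
$L^4$ norm. Hence Eq~\ref{eq:four} gives
\[
E\{K_{ij}-mH_1(i)\}^4\le16\,E\{K_{ij}-mh(X_i)\}^4\le C(m\theta+m^2\theta^2).
\]
Since $(nNm\nu)^2\ge(nNm\eta)^2=nNm\theta$, we conclude that
\[
\sum_{i,j}EZ_{ij}^4\le C\left(\frac1{nNm\theta}+\frac1{nN}\right)\to0.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

(a) We have $\var(\tilde T)=\var(\hat T)+\tilde\sigma^2$, and
Lemma~\ref{lem:pairs}(c) gives
\[
|\tilde\sigma^2-\eta^2|\le C\eps\theta^2/(nN)=o(\sigma^2).
\]
Together with Lemma~\ref{lem:pairs}(b), this proves
$\var(\tilde T)\sim\sigma^2+\tilde\sigma^2\sim\nu^2$. The statements for the
two regimes follow because $\sigma^2/\eta^2=\Theta(Nn\rho^s)$.

The same bound gives
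$|\tilde\sigma^2/\eta^2-1|\le Cn\rho^s\eps\le C(\rho^{s-1}+1/n)$, which vanishes
if $s\ge2$. Suppose that $s=1$. A fixed set of at most $2r$ nodes spans two or
more edges with probability $O(\rho^2)$, so $\theta\sim\binom r2\rho$ and
$\mu_2\sim\rho$. As $\mu_k\le\theta$ for all $k$, it follows that
$E\beta_1\sim(r-1)^2\rho/n$. Taking expectations in Eq~\ref{eq:key} yields
$\tilde\sigma^2/\eta^2=1-mE\beta_1/\theta+O(\theta)\to1-2/r$.

(b) Compare the conditional characteristic function of each $Z_i$ with that of
$N(0,V_i)$. Taylor's theorem, Cauchy--Schwarz and Lemma~\ref{lem:lyap} give,
for fixed $t$,
\begin{align*}
\left|E\big(e^{\ii t\sum_iZ_i}\mid A,X\big)-e^{-t^2\sum_iV_i/2}\right|
&\le C|t|^3\sum_iE(|Z_i|^3\mid A,X)\\
&\le C|t|^3\Big\{\sum_iV_i\cdot\sum_iE(Z_i^4\mid A,X)\Big\}^{1/2}=o_P(1).
\end{align*}
By bounded convergence,
\[
Ee^{\ii t(\tilde T-\theta)/\nu}
=e^{-t^2\eta^2/(2\nu^2)}\,Ee^{\ii t(\hat T-\theta)/\nu}+o(1)
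=e^{-t^2/2}+o(1).
\]
The last step uses Lemma~\ref{lem:pairs}(b), $\sigma/\nu\le1$, and the fact
that weak convergence implies locally uniform convergence of characteristic
functions. So $(\tilde T-\theta)/\nu\Rightarrow N(0,1)$. Part (a) and the
continuity of $\Phi$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}

Let $y_i=\{\tilde H_1(i)-\tilde T\}/(n\nu)$ and $x_i=g(X_i)/(n\nu)$. With
$\|\cdot\|$ the Euclidean norm, $\kappa=\nu\|y\|$. Since
$n\nu(y_i-x_i-Z_i)=\{H_1(i)-h(X_i)\}-(\tilde T-\theta)$, we have
\begin{equation}\label{eq:vector}
E\|y-x-Z\|^2\le\frac{C\eps\theta^2+2\var(\tilde T)}{n\nu^2}\to0.
\end{equation}
By Eq~\ref{eq:scale}, $|x_i|\le C/\sqrt n$. Hence $\var(\|x\|^2)\le C/n$, and
\[
\var(\|Z\|^2\mid A,X)\le\sum_iE(Z_i^4\mid A,X),\qquad
E(\langle x,Z\rangle^2\mid A,X)\le\frac Cn\sum_iV_i.
\]
Lemma~\ref{lem:lyap} and the inequalities of Chebyshev and Markov now give
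\[
\|x\|^2=\frac{\sigma^2}{r^2\nu^2}+o_P(1),\quad
\|Z\|^2=\frac{\eta^2}{\nu^2}+o_P(1),\quad
\langle x,Z\rangle=o_P(1),\quad \sum_iZ_i^4=o_P(1).
\]
Combining these with Eq~\ref{eq:vector}, we obtain
\[
\|y\|^2=\frac{\sigma^2/r^2+\eta^2}{\nu^2}+o_P(1),\qquad \max_i|y_i|=o_P(1).
\]
The fraction lies in $[r^{-2},1]$, so the first claim of part (a) follows. By
Theorem~\ref{thm:clt}(a) so do the other two, and $c_n\kappa/\nu\toP1$ in both
regimes.

We have also shown that $\lambda=\max_i|y_i|/\|y\|\toP0$. Under $P^*$, the
Lindeberg sum at level $t>0$ for
\[
\frac{\tilde T_L^*-\tilde T}{c_n\kappa}=\sum_i\frac{y_i}{\|y\|}(\xi_i-1)
\]
is at most $E^*[(\xi_1-1)^2\mathbf 1\{|\xi_1-1|>t/\lambda\}]$. Apply
Lindeberg's theorem along subsequences on which $\lambda\to0$ almost surely. It
shows that the conditional distribution function of this sum converges to
$\Phi$ uniformly, in probability. Since $c_n\kappa/\nu\toP1$,
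Theorem~\ref{thm:clt} gives part (b).

For part (c) it suffices to check that $\hat c_n\kappa/\nu\toP1$. We have
$\tilde T/\theta\toP1$, because $\nu^2/\theta^2\le C/n+1/(nNm\theta)$. Thus
\[
r^2\kappa^2-(r^2-1)\frac{\tilde T}{nNm}
=\sigma^2+r^2\eta^2-(r^2-1)\eta^2+o_P(\nu^2)=\nu^2+o_P(\nu^2).
\]
When $\kappa>0$, $\hat c_n^2\kappa^2$ is the maximum of this quantity and
$\kappa^2$, and $\kappa^2\le\nu^2+o_P(\nu^2)$. \qed

\section{Proof of Theorem~\ref{thm:edge}}\label{sec:quad}

We first state an expansion with deterministic coefficients, then deduce the
theorem, and finally prove the expansion.

\begin{lemma}\label{lem:edge}
Let $Y_1,\dots,Y_n$ be i.i.d.\ and non-lattice, with $EY_1=0$ and
$EY_1^2=EY_1^3=1$. Let $L=\sum_ja_jY_j$ and $Q=\sum_{j<k}b_{jk}Y_jY_k$, where
\[
\sum_ja_j^2=1,\qquad \sum_j|a_j|^3\le\frac B{\sqrt n},\qquad
\delta^2:=\sum_{j<k}b_{jk}^2\le1.
\]
Put $\gamma=\sum_ja_j^3+6\sum_{j<k}a_ja_kb_{jk}$ and
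$G(u)=\Phi(u)-\gamma(u^2-1)\phi(u)/6$. Then
\[
\sup_u|P(L+Q\le u)-G(u)|\le\delta^2\log^3n+o(n^{-1/2}),
\]
where the last term depends only on $n$, $B$ and the law of $Y_1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
We have $(\hat T_Q^*-\hat T)/\hat\sigma=L+Q$ and $\hat\gamma=\gamma$ for
\[
Y_j=\xi_j-1,\qquad a_j=\frac{\hat g_1(j)}{\sqrt n\,\hat\tau},\qquad
b_{jk}=\frac{(r-1)\tilde g_2(j,k)}{\sqrt n\,(n-1)\hat\tau}.
\]
By Lemma~\ref{lem:pairs}(a,b), $E\{\hat g_1(j)-g(X_j)\}^2=o(\tau^2)$. Also
$n^{-1}\sum_jg(X_j)^2/\tau^2\toP1$, since $g/\tau$ is bounded. Hence
$\hat\tau/\tau\toP1$.

By Eq~\ref{eq:meet},
$EH_2(1,2)^2\le C\sum_{k\ge2}n^{2-k}\mu_k\le Cn\eps\theta^2$. Centering can
only decrease a sum of squares, so
$\sum_{j<k}\tilde g_2(j,k)^2\le\sum_{j<k}H_2(j,k)^2$. Therefore
$\delta^2=O_P(\eps)$.

Next, let $S,S'$ be $r$-sets containing $j$. Eqs~\ref{eq:extend}
and~\ref{eq:meet} give
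\[
E\{H_1(j)\mid X,A_{S\cup S'}\}\le C\sum_{k=1}^rn^{1-k}\rho^{s-e_k}\le C\theta.
\]
Multiply by $H(S)H(S')$, take expectations, and average over $S,S'$. This gives
$EH_1(j)^3\le C\theta\,EH_1(j)^2\le C\theta^3$. By Jensen's inequality,
$\sum_j|\hat g_1(j)|^3\le\sum_j\{H_1(j)^3+\hat T^3\}\le2\sum_jH_1(j)^3$.
Therefore $\sum_j|a_j|^3=O_P(n^{-1/2})$.

For a large fixed $B$ and all large $n$, the hypotheses of Lemma~\ref{lem:edge}
thus hold with probability as close to one as we wish. Applying the lemma given
$(A,X)$ proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:edge}}

We use Esseen's smoothing inequality \citep[Section XVI.3, Lemma 2]{Feller}.
Let $F$ be a distribution function with mean zero and characteristic function
$\chi$. Suppose that $F-G$ vanishes at $\pm\infty$, and that $G'$ has a
continuously differentiable Fourier transform $\chi_G$ with $\chi_G(0)=1$ and
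$\chi_G'(0)=0$. Then, for every $T>0$,
\begin{equation}\label{eq:esseen}
\sup|F-G|\le\frac1\pi\int_{-T}^T\frac{|\chi(t)-\chi_G(t)|}{|t|}\,dt
+\frac{24\sup|G'|}{\pi T}.
\end{equation}
Here $\chi(t)=Ee^{\ii t(L+Q)}$ and
$\chi_G(t)=e^{-t^2/2}\{1+\gamma(\ii t)^3/6\}$. Cauchy--Schwarz gives
$|\sum_{j<k}a_ja_kb_{jk}|\le\delta$, so $|\gamma|\le7$ and $\sup|G'|$ is bounded
by an absolute constant.

Fix $M\ge1$, and set $T=M\sqrt n$, $\ell=\log n$ and $f(x)=Ee^{\ii xY_1}$. The
estimates below are uniform in the coefficients, for fixed $B$, $M$ and law of
$Y_1$.

\paragraph{The range $|t|\le\ell$.}
Since $EQ^2=\delta^2$, replacing $e^{\ii tQ}$ by $1+\ii tQ$ changes $\chi(t)$
by at most $t^2\delta^2/2$. This costs at most $\delta^2\ell^2/2$ in the
integral. In this range $\max_j|ta_j|\le\ell B^{1/3}n^{-1/6}\to0$, and as
$x\to0$,
\[
\log f(x)=-\frac{x^2}2+\frac{(\ii x)^3}6+o(|x|^3),\qquad
\psi(x):=\frac{E(Y_1e^{\ii xY_1})}{f(x)}=\ii x+O(x^2).
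\]
By independence,
\begin{align*}
E\{e^{\ii tL}(1+\ii tQ)\}
&=\prod_jf(ta_j)\cdot\Big\{1+\ii t\sum_{j<k}b_{jk}\psi(ta_j)\psi(ta_k)\Big\}\\
&=e^{-t^2/2}\Big\{1+\frac{(\ii t)^3}6\sum_ja_j^3+o(n^{-1/2})|t|^3\Big\}\\
&\qquad\times\Big\{1+(\ii t)^3\sum_{j<k}a_ja_kb_{jk}
+O(\delta n^{-1/3})t^4\Big\}.
\end{align*}
For the last error term we used
\[
\sum_{j<k}|b_{jk}a_ja_k|(|a_j|+|a_k|)\le2\delta\Big(\sum_ja_j^4\Big)^{1/2}
\le2\delta\Big(\sum_j|a_j|^3\Big)^{2/3}.
\]
Multiplying out, the product differs from $\chi_G(t)$ by at most
\[
e^{-t^2/2}(|t|^3+t^6)\{o(n^{-1/2})+O(\delta n^{-1/3})\}.
\]
As $C\delta n^{-1/3}\le\delta^2+C^2n^{-2/3}$, this range contributes at most
$\delta^2\ell^2+o(n^{-1/2})$ to the integral.

\paragraph{The range $\ell<|t|\le T$.}
Here $\chi_G$ contributes $o(n^{-1/2})$, so it remains to bound $\chi$. Fix $t$
and put $p=\ell^2/(4t^2)$, so that $\ell^2/(4M^2n)\le p\le1/4$. Give index $j$
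the mass $a_j^2$, and call it \emph{light} if $|a_j|\le2B/\sqrt n$. The other
indices have total mass at most $\sqrt n\sum_j|a_j|^3/(2B)\le1/2$. For large
$n$, each light index has mass at most $p/4$.

We can therefore greedily form at least $\lfloor1/(4p)\rfloor\ge1/(8p)$
disjoint sets of light indices, each with mass in $[p,2p]$. For such a set $J$,
let $Q_J$ be the sum of the terms of $Q$ that have an index in $J$. A pair
$\{j,k\}$ meets at most two of the sets, so some $J$ satisfies
$EQ_J^2\le16p\delta^2$. With $W=L+Q-Q_J$, Taylor's theorem gives
\begin{equation}\label{eq:delete}
|\chi(t)|\le|Ee^{\ii tW}|+|t|\sum_{j<k}|b_{jk}|\,|E(Y_jY_ke^{\ii tW})|
+8t^2p\delta^2.
\end{equation}

Since $Y_1$ is non-lattice, $|f(x)|<1$ for $x\ne0$. By the expansion of $f$ at
zero and compactness, there is $c_0>0$ with $|f(x)|\le e^{-c_0x^2}$ for
$|x|\le2BM$. For $l\in J$, the variable $Y_l$ enters $W$ only through $a_lY_l$.
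Integrating out those with $l\notin\{j,k\}$ and using $E|Y_jY_k|\le1$, we get
\[
|E(Y_jY_ke^{\ii tW})|\le\prod_{l\in J\setminus\{j,k\}}|f(ta_l)|
\le e^{-c_0t^2p/2}=e^{-c_0\ell^2/8}.
\]
The same bound holds for $|Ee^{\ii tW}|$. Since $\sum_{j<k}|b_{jk}|\le n$,
Eq~\ref{eq:delete} becomes
\[
|\chi(t)|\le(1+Mn^{3/2})e^{-c_0\ell^2/8}+2\delta^2\ell^2.
\]
The first term decays faster than any power of $n$. The integral of $1/|t|$
over this range is $2\log(T/\ell)\le\ell$ for large $n$. So this range
contributes at most $2\delta^2\ell^3+o(n^{-1/2})$.

Eq~\ref{eq:esseen} now gives
\[
\sup|F-G|\le\delta^2\ell^3+\frac{C_0}{M\sqrt n}+o(n^{-1/2}),
\]
with $C_0$ an absolute constant. Since $M$ is arbitrary, the lemma follows.
\qed

\end{document}
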